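# Sharp Feasibility Tolerances for a Quadratic Augmented Lagrangian Method with Nonmonotone Penalty Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multiplier algorithm of Zhu, Zhou, Pan, and Zhao keeps its penalty parameter when the multipliers are moderate and the constraint violation is at most a prescribed tolerance $\varepsilon_k\to0$. For bounded penalty parameters, they obtained only a stationarity condition without complementarity. We determine when this can be improved to global optimality of all accumulation points of all infinite runs. We assume the classical quadratic kernel, globally solved subproblems, a feasible problem with objective bounded below, and nonincreasing tolerances. With no inequality constraint, or with one inequality and no equality, every tolerance sequence works. With one inequality and some equalities, the exact condition is $\sum_k\varepsilon_k^2<\infty$. With two or more inequalities, it is $\varepsilon_k=O(1/k)$. Whenever the condition fails, we construct a $C^\infty$ problem in one variable and a run with constant penalty parameter that accumulates at a non-KKT point. The threshold $1/k$ rests on a one-sided Tauberian theorem for dual ascent.

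## 1. Introduction

We consider the nonlinear program

$$\min\ f(x)\quad\text{s.t.}\quad g_i(x)\le0\ \ (i=1,\dots,m),\qquad h_j(x)=0\ \ (j=1,\dots,l),\qquad x\in\Omega, \tag{P}$$

where $f,g_i,h_j$ are continuously differentiable on a Euclidean space and $\Omega$ is closed. Neither convexity nor a constraint qualification is assumed.

Augmented Lagrangian methods with globally solved subproblems are studied in [2–6]. The usual rule keeps the penalty parameter only if the quantities $|h_j(x^k)|$ and $|\max\{g_i(x^k),-\lambda_i^k/c_k\}|$ decrease sufficiently. This tests complementarity as well as feasibility. Combined with safeguarded multipliers, it makes every accumulation point globally optimal [2]. The same holds for slowly growing safeguards [6, Theorem 3.5]. Kanzow and Steck [7] gave an example separating the safeguarded method from the unsafeguarded one.

Zhu, Zhou, Pan, and Zhao [1] proposed a different rule. It uses no safeguard, and it tests only the size of the multipliers and the inequalities $g_i(x^k)\le\varepsilon_k$, $|h_j(x^k)|\le\varepsilon_k$. Here $\{\varepsilon_k\}$ is any positive null sequence. If the penalty parameters are unbounded, accumulation points are optimal [1, Theorem 2.3]. If they are bounded, which is the case the rule is meant to favor, accumulation points are only shown to be stationary in a sense that omits complementarity [1, Lemma 2.2].

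In this paper, we find exactly how far the second conclusion can be improved for the kernel $\phi(\alpha)=\alpha$ of [1], that is, for the classical quadratic augmented Lagrangian. For nonincreasing tolerances, and under the standing assumptions of [1], the answer is as follows.

| Constraints | All accumulation points of all infinite runs are optimal |
|---|---|
| $m=0$, or $m=1$ and $l=0$ | for every $\{\varepsilon_k\}$ |
| $m=1$ and $l\ge1$ | if and only if $\sum_k\varepsilon_k^2<\infty$ |
| $m\ge2$ | if and only if $\sup_k k\varepsilon_k<\infty$ |

Thus $\varepsilon_k=1/k$ is always safe, although it is not summable. On the other hand, $\varepsilon_k=(\log\log k)/k$ can fail with two inequalities.

The difficulty is that the test bounds the increments of the inequality multipliers from above only. These multipliers may rise slowly and then fall abruptly, infinitely often. We prove that the bound $O(1/k)$ excludes this behavior in every finite dimension. The statement resembles the one-sided Tauberian theorems for series [8], but the proof is geometric. It borrows the mean width argument for self-contracted curves [9, 10] and the recursion on hyperplanes used for chasing nested convex bodies [11]. We know of no earlier sharp condition on these tolerances.

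Section 2 states the algorithm and proves sufficiency. Section 3 constructs the examples that prove necessity. Section 4 concludes.

## 2. Multiplier Algorithm and Global Convergence

Write $y=(\lambda,\mu)\in\mathbb R^d$ with $d=m+l\ge1$, and let $|\cdot|$ be the Euclidean norm. The augmented Lagrangian is

$$L(x,y,c)=f(x)+\sum_{j=1}^l\Big(\mu_jh_j(x)+\frac c2h_j^2(x)\Big)+\frac1{2c}\sum_{i=1}^m\Big(\max{}^2\{0,\lambda_i+cg_i(x)\}-\lambda_i^2\Big).$$

We assume throughout that (P) is feasible, that $f$ is bounded below, and that the subproblems below have solutions.

**Algorithm 2.1** ([1], with $\phi(\alpha)=\alpha$).

*Step 1.* Choose $M>0$, $c_0>0$, a positive null sequence $\{\varepsilon_k\}$, a point $x^0$, and $y^0\in\mathbb R^m_+\times\mathbb R^l$. Set $k=0$.

*Step 2.* Set $\lambda_i^{k+1}=\max\{0,\lambda_i^k+c_kg_i(x^k)\}$ and $\mu_j^{k+1}=\mu_j^k+c_kh_j(x^k)$.

*Step 3.* Set $c_{k+1}=c_k$ if

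$$\|y^{k+1}\|_\infty\le M,\qquad g_i(x^k)\le\varepsilon_k,\qquad |h_j(x^k)|\le\varepsilon_k\qquad\text{for all }i,j. \tag{2.1}$$

Otherwise set $c_{k+1}=(k+1)\max\{1,|\lambda^{k+1}|^2,|\mu^{k+1}|^2\}$.

*Step 4.* Find a global minimizer $x^{k+1}$ of $L(\cdot,y^{k+1},c_{k+1})$ over $\Omega$.

*Step 5.* Stop if $x^{k+1}$ is stationary with multiplier $y^{k+1}$. Otherwise increase $k$ by one and return to Step 2.

As in [1], $x$ is *stationary* with multiplier $y$ if it is feasible and

$$0\in\nabla f(x)+\sum_i\lambda_i\nabla g_i(x)+\sum_j\mu_j\nabla h_j(x)+\mathcal N_\Omega(x).$$

We consider only runs that do not stop. Put $s^k=y^{k+1}-y^k$ and

$$v(\alpha)=\inf\{f(x):x\in\Omega,\ g_i(x)\le\alpha,\ |h_j(x)|\le\alpha\ \ \forall i,j\},\qquad v(0^+)=\lim_{\alpha\downarrow0}v(\alpha)\le v(0).$$

Our first lemma reduces the question to whether $s^k\to0$. Its unbounded case is essentially in [1]; a short proof is included for completeness.

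**Lemma 2.2.** *Suppose that $\{c_k\}$ is unbounded or that $s^k\to0$. Then $f(x^k)\to v(0^+)$, and every accumulation point of $\{x^k\}$ solves (P).*

*Proof.* If $x$ is admissible in the definition of $v(\alpha)$, then $L(x,y^k,c_k)\le f(x)+\alpha\|y^k\|_1+dc_k\alpha^2/2$. Taking the infimum and letting $\alpha\downarrow0$ gives, for $k\ge1$,

$$f(x^k)+\frac{|y^{k+1}|^2-|y^k|^2}{2c_k}=L(x^k,y^k,c_k)\le v(0^+). \tag{2.2}$$

The violation $r_k=\max_{i,j}\{0,g_i(x^k),|h_j(x^k)|\}$ is at most $|s^k|/c_k$.

*Case 1.* Let $\{c_k\}$ be unbounded. Then (2.1) fails infinitely often, so $c_k\to\infty$. Step 3 gives $|y^{k+1}|^2/c_{k+1}\le\max\{2/(k+1),dM^2/c_{k+1}\}\to0$. By (2.2), $\limsup f(x^k)\le v(0^+)$ and $|y^{k+1}|^2/c_k$ is bounded. Hence $r_k\to0$.

*Case 2.* Let $\{c_k\}$ be bounded. Then (2.1) holds for large $k$, so $c_k$ is eventually constant, $\{y^k\}$ is bounded, and $r_k\to0$. Since $s^k\to0$, (2.2) again gives $\limsup f(x^k)\le v(0^+)$.

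In both cases $f(x^k)\ge v(r_k)$, so $f(x^k)\to v(0^+)$. An accumulation point is therefore feasible and has value at most $v(0)$. □

**Lemma 2.3.** *Let $\{c_k\}$ be bounded, with eventual value $c$. Then $\{y^k\}$ is bounded, and for all large $k,k'$,*

$$\langle s^k-s^{k'},\,y^k-y^{k'}\rangle\le0, \tag{2.3}$$

$$s^k_i\le c\varepsilon_k\quad(i\le m),\qquad |s_i^k|\le c\varepsilon_k\quad(i>m). \tag{2.4}$$

*Proof.* Boundedness and (2.4) follow from (2.1). The function $L(x^k,\cdot,c)$ is concave and has gradient $s^k/c$ at $y^k$. Therefore

$$L(x^{k'},y^{k'},c)\le L(x^k,y^{k'},c)\le L(x^k,y^k,c)+\langle s^k,y^{k'}-y^k\rangle/c.$$

Exchanging $k$ and $k'$ and adding gives (2.3). □

Now let $\{y^k\}_{k\ge1}$ be any bounded sequence satisfying (2.3) for all $k,k'$. Let $Y$ be a closed ball of diameter $R\ge1$ containing it. For $\eta\ge0$, define

$$K(\eta)=\{z\in Y:\langle s^k,z-y^k\rangle\ge-\eta\text{ for all }k\}.$$

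These sets are compact and convex, and they increase with $\eta$. By (2.3),

$$y^k\in K(R|s^k|). \tag{2.5}$$

In particular, a limit of $y^k$ along a subsequence on which $s^k\to0$ belongs to $K(0)$. Expanding a square gives

$$|y^{k+1}-z|^2\le|y^k-z|^2+|s^k|^2+2\eta\qquad(z\in K(\eta)). \tag{2.6}$$

We shall need points that lie deep inside these sets and move little as $\eta$ decreases. The recursion in the next proof follows the idea of [11].

**Lemma 2.4.** *Let $K_1\supset\dots\supset K_N$ be nonempty compact convex subsets of $\mathbb R^d$. There are points $z_k\in K_k$ such that*

(i) *$\max_{K_k}\ell\le3^d\ell(z_k)$ for every affine function $\ell$ that is nonnegative on $K_k$;*

(ii) *$\sum_{k<N}|z_{k+1}-z_k|\le C_d\operatorname{diam}K_1$, where $C_d$ depends only on $d$.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Divide the sequence into phases. Let the first set of a phase have diameter $D$. If $D=0$, all remaining sets are the same point. Otherwise let $\pi$ be the coordinate along a diameter of that set, so that its image under $\pi$ is $[0,D]$. The phase lasts as long as $\pi(K_k)\supset[D/4,3D/4]$. During the phase, choose $z_k$ by applying the induction hypothesis to the slices $K_k\cap\{\pi=D/2\}$.

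Given $p\in K_k$, choose $q\in K_k$ on the other side of the slice with $|\pi(q)-D/2|=D/4$. The segment $[p,q]$ meets the slice at a convex combination in which $p$ has weight at least $1/3$. Hence $\ell(p)$ is at most three times the maximum of $\ell$ on the slice, and (i) follows.

The movement during a phase, including the move to the next phase, is at most $(C_{d-1}+1)D$. When the next phase begins, the support function has dropped by at least $D/4$ in one of the directions $\pm\nabla\pi$. With the origin placed in $K_N$, both support functions are $D$-Lipschitz. The drop is thus at least $D/8$ on a spherical cap of radius $1/16$, and it is nonnegative elsewhere. So the mean width decreases by at least a dimensional constant times $D$. The initial mean width and the diameter in the last phase are at most $\operatorname{diam}K_1$. This proves (ii). □

We can now prove the Tauberian theorem. Its hypothesis allows increments of any size in a cone around $-e$.

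**Theorem 2.5.** *Let $\{y^k\}_{k\ge1}\subset\mathbb R^d$ be bounded, and let its increments satisfy (2.3) for all $k,k'$. Suppose that there are a unit vector $e$ and constants $A,B\ge1$ such that*

$$|s^k|\le\frac Bk-A\langle e,s^k\rangle\qquad(k\ge1). \tag{2.7}$$

*Then $\sum_k|s^k|^2<\infty$, and $\{y^k\}$ converges.*

*Proof.* The letter $C$ denotes constants depending only on $d,R,A,B$. Constants $C_\kappa$ may also depend on a parameter $\kappa$ introduced below.

*Step 1: sampling at short increments.* Summing (2.7) gives

$$\sum_{p\le k<q}|s^k|\le B\big(1+\ln(q/p)\big)+AR. \tag{2.8}$$

Put $B_1=2(2B+AR)$, and let $k_1<k_2<\cdots$ be the indices with $|s^k|\le B_1/k$. By (2.8), every interval $[p,2p)$ contains such an index. Thus $k_1=1$ and $k_{j+1}\le3k_j$. Define

$$p_j=y^{k_j},\qquad t_j=p_{j+1}-p_j,\qquad \sigma_j=\sum_{k_j\le k<k_{j+1}}|s^k|,\qquad \theta_j=\frac{RB_1}{k_j}.$$

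By (2.5), $p_j\in K(\theta_j)$, and so $K(0)\neq\emptyset$. At every index that is not one of the $k_j$, (2.7) gives $|s^k|\le-2A\langle e,s^k\rangle$. Hence, with $B_2=(1+2A)B_1$,

$$|t_j|\le\sigma_j\le B_2/k_j-2A\langle e,t_j\rangle. \tag{2.9}$$

Fix $N$ and put $Q=\sum_{j\le N}\sigma_j^2$. We shall bound $Q$ independently of $N$.

*Step 2: a bound on widths.* Let $w_\eta(t)=\max\{\langle t,z-z'\rangle:z,z'\in K(\eta)\}$. This is a seminorm in $t$, and it increases with $\eta$. We claim that every nonincreasing sequence $\eta_k\ge0$ satisfies

$$\sum_{k<k_{N+1}}w_{\eta_k}(s^k)\le C\Big(1+Q+\sum_{k<k_{N+1}}\eta_k\Big). \tag{2.10}$$

Apply Lemma 2.4 to the sets $K(\eta_k)$, and use (i) with $\ell(z)=\langle s^k,z-y^k\rangle+\eta_k$. This gives

$$w_{\eta_k}(s^k)\le\frac{3^d}2\Big(|y^k-z_k|^2-|y^{k+1}-z_k|^2+|s^k|^2+2\eta_k\Big).$$

The differences of squared distances sum to at most $R^2+2R\sum_k|z_{k+1}-z_k|$. Now (ii) proves (2.10).

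*Step 3: induction on the axes.* Let $D_j=K(\theta_j)-K(\theta_j)$, so that $t_j\in D_j$. For $1\le i\le d+1$, put

$$a_i(j)=\inf_{\dim E=i-1}\ \max_{t\in D_j}\operatorname{dist}(t,E),\qquad P_i=\sum_{j\le N}\sigma_j\min\{\sigma_j,a_i(j)\},$$

where $E$ ranges over linear subspaces. The numbers $a_i(j)\in[0,R]$ are nonincreasing in $j$, and $P_{d+1}=0$. By (2.9), $\sigma_j\le B_2/k_j+2Aa_1(j)$. Separating the indices according to which term is larger gives $Q\le C(1+P_1)$.

It suffices to prove that, for $1\le i\le d$ and $0<\kappa<1$,

$$P_i\le C\kappa Q+C_\kappa(1+P_{i+1}). \tag{2.11}$$

Indeed, downward induction on $i$ then shows that for every $\kappa'>0$ we have $P_i\le\kappa'Q+C_{\kappa'}$. Taking $i=1$ and $\kappa'$ small bounds $Q$.

Fix $i$ and $\kappa$. By John's theorem [12], $\mathcal E\subset D_j\subset\sqrt d\,\mathcal E$ for some centered, possibly degenerate, ellipsoid $\mathcal E$. Its $i$th largest semiaxis lies between $a_i(j)/\sqrt d$ and $a_i(j)$. Splitting $t_j$ along the first $i$ axes and the remaining ones yields

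$$a_i(j)\big(|t_j|-\sqrt d\,a_{i+1}(j)\big)\le\sqrt d\,w_{\theta_j}(t_j). \tag{2.12}$$

Put $\Gamma=\max\{2B_2,8A\sqrt d\}$. Call $j\le N$ *small* if $\sigma_j\le\Gamma(a_{i+1}(j)+1/k_j)$, and *large* otherwise. The same separation of indices as above gives

$$\sum_{j\text{ small}}\sigma_j^2\le C(1+P_{i+1}). \tag{2.13}$$

For large $j$, (2.9) and (2.12) give

$$-\langle e,t_j\rangle\ge\frac{\sigma_j}{4A},\qquad a_i(j)\sigma_j\le\Gamma w_{\theta_j}(t_j). \tag{2.14}$$

Finally, set

$$\gamma=\frac{2^{-\lceil1/\kappa\rceil}\kappa}{8A},\qquad \delta=\min\Big\{\frac{\kappa\gamma}8,\frac1{4\Gamma}\Big\}.$$

*Step 4: stable and exceptional blocks.* For $\nu\ge0$ and $a=2^{-\nu}R$, the indices $j\le N$ with $a/2<a_i(j)\le a$ form an interval, called an *epoch*. Indices in no epoch contribute nothing to $P_i$. Within an epoch, use the norms $\|t\|_\eta=w_\eta(t)+a|t|$.

Starting at the first index $b$ of the epoch, let $G$ consist of its indices $j\ge b$ for which

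$$\|\cdot\|_{\theta_b}\le(1+\delta)\|\cdot\|_{(\delta a)^2/k_{j+1}}.$$

Then $G=\{b,\dots,b'-1\}$ for some $b'\ge b$. Call $G$ a *stable block*. If the epoch is not exhausted, its indices $j\ge b'$ with $\theta_j>(\delta a)^2/k_{b'+1}$ form an *exceptional block*, which contains $b'$. Repeat the construction from the next index $b''$, if any remains.

At each repetition, $\|\cdot\|_{\theta_{b''}}\le\|\cdot\|_{\theta_b}$, and some $t$ satisfies $\|t\|_{\theta_{b''}}<1$ and $\|t\|_{\theta_b}=1+\delta$. Let $\mathcal B$ be the unit ball of $\|\cdot\|_{\theta_b}$ and let $\rho=\delta/(2+\delta)$. The new unit ball contains both $\mathcal B$ and $(1-\rho)t+\rho\mathcal B$, and these have disjoint interiors. Its volume is therefore at least $(1+\rho^d)\operatorname{vol}\mathcal B$.

All these unit balls lie between the Euclidean balls of radii $1/(R+a)$ and $1/a$. Thus an epoch has at most $C_\kappa(1+\nu)$ blocks.

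Since $k_{j+1}\le3k_j$, (2.8) shows that $\sum\sigma_j\le C_\kappa(1+\nu)$ on each exceptional block. All exceptional blocks together contribute at most

$$\sum_{\nu\ge0}C_\kappa2^{-\nu}(1+\nu)^2\le C_\kappa \tag{2.15}$$

to $P_i$.

For a nonempty stable block, put $\eta_G=(\delta a)^2/k_{b'}\le\theta_b$ and $W_G=\sum_{j\in G}w_{\eta_G}(t_j)$. By construction,

$$w_{\theta_b}(t)\le w_{\eta_G}(t)+\delta\big(w_{\eta_G}(t)+a|t|\big)\qquad(t\in\mathbb R^d). \tag{2.16}$$

The numbers $\eta_G$ decrease from block to block, also across epochs. Let $\eta_k=\eta_G$ for the first nonempty stable block with $k<k_{b'}$, and let $\eta_k=0$ if there is none. Then $\sum_k\eta_k\le\sum_G(\delta a)^2\le C_\kappa$. So (2.10) gives

$$\sum_GW_G\le CQ+C_\kappa. \tag{2.17}$$

*Step 5: the estimate on a stable block.* Fix $G$, and write $\eta=\eta_G$ and $W=W_G$. Define the following sums over $j\in G$:

$$V=\sum_{j\text{ small}}\sigma_j^2,\qquad T=\sum_{j\text{ large}}\sigma_j,\qquad S=\sum_{j\text{ large},\ \sigma_j\ge\kappa a}\sigma_j.$$

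For large $j$, (2.14) and (2.16) give $a\sigma_j/2\le2\Gamma w_\eta(t_j)+a\sigma_j/4$. Hence

$$aT\le8\Gamma W. \tag{2.18}$$

Consider the scales $\tau=2^{-r}\kappa a/(8A)$ for $1\le r\le\lceil1/\kappa\rceil$. For each $\sigma\ge0$, the sum of $\min\{\sigma^2/\tau,\tau\}$ over these scales is at most $4\sigma$. So one of them satisfies

$$\sum_{j\in G\text{ large}}\min\{\sigma_j^2,\tau^2\}\le4\kappa\tau T,\qquad \gamma a\le\tau\le\frac{\kappa a}{8A}. \tag{2.19}$$

Put $u_j=\langle e,p_j\rangle$. Each step counted in $S$ lowers $u_j$ by at least $\sigma_j/(4A)\ge2\tau$. We compare these falls with the intervening rises.

Set $b_0=b$. Let $b_r$ be the first index in $(b_{r-1},b']$ at which $u$ exceeds its minimum since $b_{r-1}$ by at least $\tau$. Suppose this defines $b_1,\dots,b_J$. Let $I_r$ be the interval of steps leading from that minimum to $b_r$. The intervals $I_r$ are disjoint.

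Between $b_{r-1}$ and $b_r-1$, every rise of $u$ is less than $\tau$. Suppose this range contains $h$ steps counted in $S$, with total fall $\Delta\ge2h\tau$. Then the net change of $u$ over the range is at most $(h+1)\tau-\Delta\le\tau-\Delta/2$. The same bound holds between $b_J$ and $b'$.

The step $j=b_r-1$ raises $u$, so it is small by (2.14). Its rise is at most $\sigma_j\le\tau+\sigma_j^2/\tau$. Adding all these changes gives

$$\frac S{8A}\le R+(2J+1)\tau+\frac V\tau. \tag{2.20}$$

To bound $J$, let $p$ and $p+t$ be the endpoints of an interval $I=I_r$. Note that $|t|\ge\tau$.

*Case 1: $\sum_{j\in I}\sigma_j^2>\tau^2/4$.* Then also $\sum_{j\in I}\min\{\sigma_j^2,\tau^2\}>\tau^2/4$. By (2.19), there are at most $(16\kappa\tau T+4V)/\tau^2$ such intervals.

*Case 2: $\sum_{j\in I}\sigma_j^2\le\tau^2/4$.* We have $\delta a\le\tau/8$. Summing (2.6) over the original indices in $I$ gives, for all $z\in K(\eta)$,

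$$|t|^2-2\langle t,z-p\rangle\le\frac{\tau^2}4+2(\delta a)^2\le\frac{|t|^2}2.$$

Thus $\langle t,z-p\rangle\ge|t|^2/4$ on $K(\eta)$. Since $K(\theta_b)$ contains both $p$ and $K(\eta)$, it follows that $w_{\theta_b}(t)\ge w_\eta(t)+|t|^2/4$. Comparison with (2.16) yields

$$\tau^2\le|t|^2\le8\delta w_\eta(t)\le8\delta\sum_{j\in I}w_\eta(t_j).$$

There are at most $8\delta W/\tau^2$ such intervals.

Together, $J\tau^2\le16\kappa\tau T+4V+8\delta W$. Insert this into (2.20), and use (2.18), $a/\tau\le1/\gamma$, and $8\delta\le\kappa\gamma$. We obtain $aS\le C\kappa W+C_\kappa(a+V)$. Therefore

$$\sum_{j\in G}\sigma_j\min\{\sigma_j,a_i(j)\}\le V+\kappa aT+aS\le C\kappa W+C_\kappa(a+V).$$

Sum this over the stable blocks. Since $\sum_Ga\le C_\kappa$, estimates (2.13), (2.15), and (2.17) prove (2.11).

*Step 6: convergence.* We have shown that $\sum_k|s^k|^2\le\sum_j\sigma_j^2<\infty$. A subsequence of $\{p_j\}$ converges to some $z\in K(0)$. By (2.6) with $\eta=0$, the whole sequence $\{y^k\}$ converges to $z$. □

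We return to the algorithm. The tolerances need not be monotone in the following result.

**Theorem 2.6.** *Suppose that one of the following conditions holds:*

(T1) *$m=0$, or $m=1$ and $l=0$;*

(T2) *$m=1$ and $\sum_k\varepsilon_k^2<\infty$;*

(T3) *$\sup_kk\varepsilon_k<\infty$.*

*Then, in every infinite run of Algorithm 2.1, all accumulation points of $\{x^k\}$ solve (P), and $f(x^k)\to v(0^+)$. In particular, $f(x^k)\to v(0)$ if and only if $v$ is lower semicontinuous from the right at zero. If (T3) holds and $\{c_k\}$ is bounded, then $\{y^k\}$ also converges.*

*Proof.* By Lemma 2.2, we may assume that $\{c_k\}$ is bounded, and we need $s^k\to0$. Discard finitely many terms so that Lemma 2.3 holds throughout.

*Case 1: $m=0$.* Here $s^k\to0$ by (2.4). Under (T3), condition (2.7) holds with any unit vector $e$, so Theorem 2.5 gives convergence of $\{y^k\}$.

*Case 2: $m\ge1$ and (T3) holds.* By (2.4),

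$$|s^k|\le\|s^k\|_1\le(2m+l)c\varepsilon_k-\sum_{i\le m}s_i^k.$$

This is (2.7) with $A=\sqrt m$ and $e=m^{-1/2}(1,\dots,1,0,\dots,0)$. Theorem 2.5 applies.

*Case 3: $m=1$, and either $l=0$ or $\sum_k\varepsilon_k^2<\infty$.* By (2.4), it suffices to show that $\{\lambda^k\}$ converges. Otherwise choose

$$\liminf\lambda^k<b_1<b_2<b_3<\limsup\lambda^k.$$

Each level $b_r$ is crossed upward infinitely often, and $s^k\to0$ along these crossings by (2.4). Hence $\{y^k\}$ has accumulation points $z^1,z^3\in K(0)$ with first coordinates $b_1$ and $b_3$.

If $l=0$, a sufficiently late upward crossing of $b_2$ has $s^k>0$ and $\lambda^k>b_1$. This contradicts $z^1\in K(0)$.

Suppose instead that $\sum_k\varepsilon_k^2<\infty$. If $\lambda^k\le b_2$ and $s_1^k<0$, then

$$0\le\langle s^k,z^3-y^k\rangle\le(b_3-b_2)s_1^k+R\sqrt l\,c\varepsilon_k.$$

Together with (2.4), this gives a constant $C$ such that $|s^k|\le C\varepsilon_k$ whenever $\lambda^k\le b_2$. Choose a late index $p$ with $y^p$ close to $z^1$. Sum (2.6) from $p$ until $\lambda^k$ first exceeds $b_2$. We get

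$$(b_2-b_1)^2\le|y^p-z^1|^2+C^2\sum_{k\ge p}\varepsilon_k^2.$$

The right side can be made arbitrarily small, a contradiction. □

## 3. Counterexamples

We now show that Theorem 2.6 cannot be improved. We first construct a planar multiplier trajectory. Its second coordinate oscillates with vanishing amplitude. The oscillation pushes the first coordinate from $0$ to $1$, from where it repeatedly falls back to $0$. We then realize this trajectory by a smooth problem.

Let $\alpha_n,\beta_n$ be positive rationals and $q_n$ positive integers, for $n\ge1$, such that

$$\beta_1\le\frac1{16},\quad \frac{\beta_n}{\alpha_n}\in\{16,17,\dots\},\quad \beta_{n+1}\le\frac{\alpha_n}{16},\quad q_n\beta_n^2\le1,\quad \sum_nq_n\beta_n^2=\infty. \tag{3.1}$$

Put $N_n=\sum_{i\le n}2q_i\beta_i/\alpha_i$ and $\omega=\sqrt2/4\in(1/3,3/8)$. For $z=(\xi,\zeta)$, define the functions below. Here $\alpha=\alpha_n$, $\beta=\beta_n$, and $\alpha'=\alpha_{n+1}$. The affine function $e_n$ will be chosen later.

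| Function | Negative gradient |
|---|---|
| $F_0=(\xi^2-1)/2$ | $(-\xi,\ 0)$ |
| $U_n=\alpha(-\zeta-\omega\alpha)$ | $(0,\ \alpha)$ |
| $V_n=2U_n-\alpha\beta(\xi+2)/8$ | $(\alpha\beta/8,\ 2\alpha)$ |
| $D_n=\beta(\zeta-\omega\alpha)-\alpha^2(\xi+2)/8$ | $(\alpha^2/8,\ -\beta)$ |
| $T_n=U_n+\frac12(\alpha+\alpha')(\zeta+\alpha/2)+e_n(\xi)$ | $(-e_n',\ (\alpha-\alpha')/2)$ |

We say that $U_n,V_n,D_n,T_n$ have *level* $n$. A step along $-\nabla F_0$ is called a *reset*.

**Lemma 3.1.** *There are affine functions $e_n$ with $|e_n|,|e_n'|\le\alpha_n^2/32$ on $[-1,2]$, and points $z^k=(\xi^k,\zeta^k)\in(-1,2)\times(-1,1)$ for $k\ge1$, with the following properties.*

(i) *At $z^k$, one of the listed functions is positive and strictly larger than all the others, of every level. The step $z^{k+1}-z^k$ is its negative gradient.*

(ii) *A function of level $n$ is used only at indices $k\le N_n$.*

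(iii) *There are infinitely many resets. At these indices $\xi^k>1$, and $\xi^k\to1$ along them.*

*Proof.* We proceed in stages, starting at $z^1=(0,-\alpha_1/2)$. Stage $n$ starts at a rational point with $\zeta=-\alpha/2$. We omit the subscript $n$.

*The motion within a stage.* For now, follow the negative gradient of the largest of $F_0,U,V,D$. All points remain rational. There are no ties, since the coefficients of the irrational number $\omega$ in these four functions are distinct.

Suppose that $-1\le\xi\le2$ and $\zeta\in\alpha(\mathbb Z+\frac12)\cap[\alpha/2-\beta,\alpha/2]$. At $\zeta=\alpha/2$ we have $D\ge3\alpha^2/2$ and $V<U<0$. For $\zeta\le-\alpha/2$ we have $D<0$ and $U>\alpha|\zeta|/4$. In the latter range, $V>U$ exactly when

$$-\zeta>\omega\alpha+\beta(\xi+2)/8,$$

and the right side lies between $2\alpha$ and $(\beta+\alpha)/2$. In particular, a $V$-step ends at $\zeta\le-\alpha/2$. The stated range of $\zeta$ is therefore preserved, and

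$$\alpha|\zeta|/4<\max\{U,V,D\}\le2\alpha\beta. \tag{3.2}$$

Thus a reset requires $|\xi|>1$, and it is forced if $\xi>1+2\alpha\beta$. Each other step of the stage, including the final $T$-step below, starts at $\xi\le1+2\alpha\beta$ and ends at $\xi\le1+3\alpha\beta<2$. Apart from resets, which return $\xi$ to zero, only $T$-steps can decrease $\xi$. Their total decrease is at most $\sum_n\alpha_n^2/32<1$. Consequently $-1<\xi<2$ throughout, resets occur only at $\xi>1$, and the values of $\xi$ at resets approach $1$ as $n\to\infty$.

Call a point a *checkpoint* if $\zeta=-\alpha/2$ and $U$ is the largest of the four functions. The stage reaches its first checkpoint after at most one reset. A *cycle* leads from one checkpoint to the next. Apart from resets, it consists of a $U$-step to $\zeta=\alpha/2$, a $D$-step to $\zeta=\alpha/2-\beta$, and $U$- and $V$-steps back to $\zeta=-\alpha/2$.

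The number of $V$-steps in a cycle is at least $(\beta/2-\alpha)/(2\alpha)\ge\beta/(8\alpha)$ and at most $\beta/(2\alpha)$. Hence the steps other than resets increase $\xi$ by a total between $\beta^2/64$ and $\beta^2/8$. A cycle therefore contains at most one reset and at most $\beta/\alpha+2$ steps.

*The end of a stage.* Stop after $q_n$ cycles, or after the first cycle containing a reset if that comes sooner. If no cycle contains a reset, the last checkpoint has a larger $\xi$ than all earlier ones. Otherwise it has $\xi\le1/8$, whereas the earlier ones have $\xi>7/8$, because $q_n\beta^2/8\le1/8$.

In either case there is a rational affine function $e_n$ that is positive at the last checkpoint and negative at the earlier ones. Scale it to satisfy the bounds in the statement. Also make $|e_n|<F_0-U$ at the finitely many resets of the stage with $\zeta=-\alpha/2$.

At $\zeta=-\alpha/2$ we have $T=U+e_n$. At $\zeta\le-3\alpha/2$ we have $T<U$, and at $\zeta=\alpha/2$ we have $T<0$. So adding $T$ to the comparison changes no earlier step, while $T$ is strictly largest at the last checkpoint. Take the $T$-step there. It ends at a rational point with $\zeta=-\alpha'/2$, where the next stage starts.

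The stage has at most $q_n(\beta/\alpha+2)+2\le2q_n\beta/\alpha$ steps. This proves (ii).

*Comparison of different levels.* For $-1\le\xi\le2$, every function of level $i$ is at most

$$\beta_i\max\{0,|\zeta|-\alpha_i/16\}. \tag{3.3}$$

This is immediate for $U_i,V_i,D_i$. For $T_i$, put $\rho=(\alpha_i-\alpha_{i+1})/2\ge255\alpha_i/512$. Then

$$T_i=(\tfrac12-\omega)\alpha_i^2+\rho(-\zeta-\alpha_i/2)+e_i\le(\tfrac16+\tfrac1{32})\alpha_i^2+\rho(|\zeta|-\alpha_i/2)\le\rho(|\zeta|-\alpha_i/16).$$

During stage $n$ we have $|\zeta|\le\beta_n$. By (3.1) and (3.3), functions of level $i<n$ are nonpositive there, and those of level $i>n$ are at most $\alpha_n|\zeta|/16$. Together with (3.2), this proves (i).

Finally, if there were only finitely many resets, every late stage would increase $\xi$ by at least $q_n\beta_n^2/64-\alpha_n^2/32$. The sum of these numbers diverges, whereas $\xi<2$. This completes (iii). □

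**Theorem 3.2.** *Let $\{\varepsilon_k\}$ be a positive nonincreasing null sequence. Suppose that either*

(a) *$m\ge2$ and $\sup_kk\varepsilon_k=\infty$, or*

(b) *$m=1$, $l\ge1$, and $\sum_k\varepsilon_k^2=\infty$.*

*For any $M,c_0>0$, there are a feasible problem (P) on $\Omega=[-1,2]$, with $C^\infty$ data and $f$ bounded below, and a starting pair $(x^0,y^0)$ with the following properties.*

(i) *Algorithm 2.1 does not stop, $c_k=c_0$ for all $k$, and every subproblem has a unique global minimizer.*

(ii) *The point $1$ is an accumulation point of $\{x^k\}$. It is interior to the feasible region and $f'(1)>0$. It is neither a local minimizer nor a KKT point.*

(iii) *The function $v$ is continuous from the right at zero, but $f(x^k)$ does not converge to $v(0)$.*

*Proof.* We first choose parameters satisfying (3.1) such that

$$\alpha_n\le\varepsilon_{N_n}\ \text{ in case (a)},\qquad \beta_n\le\varepsilon_{N_n}\ \text{ in case (b)}. \tag{3.4}$$

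*Case (a).* Set $N_0=0$ and $\beta_1=1/16$. Given $\beta_n$, let $q_n=\beta_n^{-2}$ and choose $k\ge2N_{n-1}$ with $\varepsilon_k\le\beta_n/16$ and $k\varepsilon_k\ge8/\beta_n$. Let $\alpha_n$ be the integer power of two in $(\varepsilon_k/2,\varepsilon_k]$, and put $\beta_{n+1}=\alpha_n/16$. Then

$$N_n=N_{n-1}+\frac2{\alpha_n\beta_n}\le k,$$

so $\alpha_n\le\varepsilon_k\le\varepsilon_{N_n}$.

*Case (b).* For $r\ge1$, let $\nu_r$ be the number of $k\ge1$ with $256^{-r}\le\varepsilon_k<256^{1-r}$. Then $\sum_r\nu_r256^{-2r}=\infty$. Consequently the integers $q(r)=\min\{256^{2r},\lfloor\nu_r/32\rfloor\}$ also satisfy $\sum_rq(r)256^{-2r}=\infty$. List the indices with $q(r)\ge1$ as $r_1<r_2<\cdots$, and put

$$\beta_n=256^{-r_n},\qquad\alpha_n=\beta_n/16,\qquad q_n=q(r_n).$$

The number $N_n=32\sum_{i\le n}q_i$ is at most the number of $k\ge1$ with $\varepsilon_k\ge\beta_n$. Monotonicity gives (3.4).

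*The problem.* Apply Lemma 3.1, and list $U_1,V_1,D_1,T_1,U_2,\dots$ as $\ell_1,\ell_2,\dots$. Their coefficients decay at least geometrically. Let $\chi$ be a $C^\infty$ function with $\chi=0$ on $(-\infty,0]$, $\chi=1$ on $[1,\infty)$, and $0<\chi<1$ on $(0,1)$.

We define a function $\Phi(x,z)$ that is affine in $z$. For $x\le-1$, put $\Phi=\ell_1$. On $[-1/r,-1/(r+1)]$, put

$$\Phi=(1-\chi(t))\ell_r+\chi(t)\ell_{r+1},\qquad t=r(r+1)(x+1/r).$$

For $x\ge0$, put

$$\Phi(x,z)=\chi(2x)\Big(x\xi-\frac{x^2+1}2\Big)=\chi(2x)\Big(F_0(z)-\frac{(x-\xi)^2}2\Big).$$

On the $r$th interval, the $p$th derivatives of the coefficients are $O(r^{2p})$ times a geometrically decaying factor. Hence the coefficients are $C^\infty$ in $x$, also at zero. Write

$$\Phi(x,z)=-\langle H(x),z\rangle-b(x),\qquad H=(H_1,H_2).$$

By Lemma 3.1(i), $\Phi(\cdot,z^k)$ has a unique maximizer $x^k$ on $\Omega$. It is $-1/r$ when $\ell_r$ is used, and it is $\xi^k$ at a reset. In both cases $H(x^k)=z^{k+1}-z^k$.

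Let $\bar y=(4,4)$ and $\theta=\min\{M/6,c_0/2\}$. Define

$$f=\frac{\theta^2}{c_0}\Big(b-\langle\bar y,H\rangle-\frac12|H|^2\Big),\qquad g_1=\frac\theta{c_0}H_1.$$

Use $\theta H_2/c_0$ as $g_2$ in case (a) and as $h_1$ in case (b). Take all remaining inequality functions to be $-1$ and all remaining equality functions to be $0$. Their multipliers start and stay at zero, and we suppress them.

The point $0$ is feasible and $f(0)=0$. For $x\ge1/2$,

$$H(x)=(-x,0),\qquad f(x)=\frac{\theta^2}{c_0}\Big(4x+\frac12\Big). \tag{3.5}$$

Since $f$ is constant for $x\le-1$, it is bounded below on $\mathbb R$.

*The run.* Put $y^k=\theta(\bar y+z^k)$ for $k\ge1$, and start from $x^0=0$ and $y^0=y^1$. On $\Omega$, both components of $\bar y+z^k+H(x)$ are positive. So the truncations in $L$ and in Step 2 are inactive for the two nontrivial constraints, and

$$L(x,y^k,c_0)=-\frac{\theta^2}{c_0}\Phi(x,z^k),\qquad y^k+\theta H(x^k)=y^{k+1}.$$

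We check (2.1). The multipliers are at most $6\theta\le M$. At $k=0$ and at resets, $x^k$ is feasible. At a step of level $n$, we have $k\le N_n$, both components of $H(x^k)$ are at most $2\alpha_n$, and $|H_2(x^k)|\le\beta_n$. Since $\theta/c_0\le1/2$, (3.4) and the monotonicity of the tolerances give (2.1). Thus $c_k=c_0$ throughout, and the algorithm follows the constructed sequence.

Every step of a level has a positive component, so the corresponding $x^k$ is infeasible. At a reset, $x^k=\xi^k$ is interior to $\Omega$, the second constraint vanishes nearby, and

$$f'(x^k)+\lambda_1^kg_1'(x^k)=-\theta^2\xi^k/c_0\ne0.$$

Hence Step 5 never stops the run, which proves (i).

By Lemma 3.1(iii), $x^k\to1$ along the resets. Formula (3.5) shows that a neighborhood of $1$ is feasible and that $f'(1)>0$. Also $g_1(1)<0$, and all other constraint derivatives vanish at $1$. This proves (ii).

Finally, compactness of $\Omega$ gives $v(0^+)=v(0)$, while $f(1)>f(0)\ge v(0)$. This proves (iii). □

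For nonincreasing tolerances, cases (a) and (b) cover every situation in which (T1)–(T3) all fail. Theorems 2.6 and 3.2 therefore establish the table in Section 1.

The point $1$ in the example is stationary in the sense of [1], with multiplier $\lambda_1=4\theta>0$ on an inactive constraint. Thus complementarity cannot be added to [1, Lemma 2.2] for arbitrary tolerances. Part (iii) shows that the hypothesis of unbounded penalty parameters cannot simply be dropped from [1, Theorem 2.5].

## 4. Conclusions

For the quadratic kernel and globally solved subproblems, the multiplier algorithm of [1] does not need a complementarity test if $\varepsilon_k=O(1/k)$. Every accumulation point of an infinite run is then globally optimal, whether or not the penalty parameters are bounded. Among nonincreasing tolerances, this condition is necessary as soon as there are two inequality constraints. With one inequality and at least one equality, the exact condition is square summability. In the remaining cases no condition is needed.

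Our counterexamples are $C^\infty$ but not analytic, and their starting multipliers are part of the construction. The corresponding thresholds for analytic data, and for the nonlinear kernels allowed in [1], are not determined here.
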